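# Learning Sparse Lyapunov Models with Feedback in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of the graph of a linear diffusion from its stationary covariance. Graphical continuous Lyapunov models were designed to accommodate feedback, but their model equivalence has been characterized only for acyclic graphs, and the known guarantee for efficient recovery needs a restrictive irrepresentability condition. We resolve both issues for simple directed graphs, which may contain cycles of any length other than two. First, we characterize model equivalence. In particular, every strongly connected simple graph that is not a tournament is identifiable. Second, we give a recursive algorithm that recovers the equivalence class for almost every drift matrix, in polynomial time for every fixed bound on the in-degree. We also obtain exact recovery for large strongly connected graphs of bounded degree with two-cycles.

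## 1 Introduction

A graphical continuous Lyapunov model treats each observation as a snapshot of the diffusion $dX_t=MX_t\,dt+\sqrt2\,dW_t$ in equilibrium (Fitch 2019; Varando and Hansen 2020). The observation is a centered Gaussian vector whose covariance solves

$$M\Sigma+\Sigma M^\top+2I=0. \tag{1}$$

An edge $u\to v$ stands for a nonzero entry $M_{vu}$ of the drift matrix. Directed cycles have a direct physical meaning, which makes these models attractive for systems such as protein signaling networks.

Learning the graph is difficult for two reasons. Given $\Sigma$, the solutions of (1) form an affine space of dimension $\binom n2$, in which a sparse point must be found. Moreover, the graph implies no conditional independences beyond those that follow from marginal independences (Boege et al. 2025), so the usual constraint-based algorithms do not apply.

We make three contributions.

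- We determine when two simple graphs, cyclic or not, define the same model (Theorem 1).
- For simple graphs of in-degree at most $d$ and arbitrary out-degree, we recover the equivalence class from $\Sigma$ in time $2^{O(d^4)}n^{O(d^3)}$, for almost every $M$ (Theorem 2). The sample version of the algorithm is consistent.
- For large graphs of bounded degree in which every two vertices share an ancestor, we recover $M$ itself, even in the presence of two-cycles (Theorem 3).

**Related work:** Dettling et al. (2023) prove that $M$ is identifiable when its graph is known and simple. They leave the characterization of generic identifiability with two-cycles open. Améndola et al. (2025) characterize model equivalence for directed acyclic graphs (DAGs), through four-vertex induced subgraphs and through reversals of "super-covered" edges. Theorem 1 extends their reversal criterion. Example 1 shows that, with cycles, induced subgraphs of bounded size no longer suffice.

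Fitch (2019) and Varando and Hansen (2020) propose $\ell_1$-penalized estimators. Dettling, Drton, and Kolar (2024) prove a finite-sample guarantee for the lasso under irrepresentability, and find this condition very restrictive, especially for cyclic graphs. To our knowledge, no polynomial-time algorithm was known to succeed for generic parameters, even on DAGs of bounded degree. Table 1 gives a comparison.

| Method | Graphs | Parameters | Time |
|---|---|---|---|
| Exhaustive search | simple, in-degree $\le d$ | almost all | $n^{O(dn)}$ |
| Lasso | directed | irrepresentable | polynomial |
| Algorithm 1 | simple, in-degree $\le d$ | almost all | $2^{O(d^4)}n^{O(d^3)}$ |

*Table 1: Structure recovery from the stationary covariance.*

We use two devices from Bayesian network learning. One is recursion on variables whose removal preserves the model class (Mokhtarian et al. 2021, 2022). The other is the ordering of variables by inclusion of their marginal dependencies (Textor, Idelberger, and Liśkiewicz 2015).

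## 2 Preliminaries

Let $G$ be a directed graph on a set $V$ of $n$ vertices. It is *simple* if it has no two-cycle. Its *skeleton* is the underlying undirected graph, and a *clique* is a set of pairwise adjacent vertices. A *tournament* is a simple graph with complete skeleton.

We write $\mathrm{Pa},\mathrm{Ch},\mathrm{An},\mathrm{De}$ for parents, children, ancestors and descendants. Each vertex is its own ancestor and descendant. A set $A$ is *ancestral* if $\mathrm{An}(A)=A$. The subgraph induced by $X$ is $G[X]$, and $\sigma_v$ is column $v$ of $\Sigma$.

Let $\mathbb R^G$ be the space of matrices with $M_{vu}=0$ unless $u=v$ or $u\to v$. A matrix is *stable* if its eigenvalues have negative real parts. For stable $M$, the unique solution of (1) is $\Sigma(M)=2\int_0^\infty e^{tM}e^{tM^\top}dt$. The *model* of $G$ is

$$\mathcal M_G=\{\Sigma(M): M\in\mathbb R^G\text{ stable}\}.$$

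Graphs with equal models are *equivalent*. Any known positive diagonal volatility reduces to (1) by rescaling the variables.

We use three standard facts.

- If (1) holds with $\Sigma\succ0$, then $M$ is stable.
- If $u$ and $v$ have no common ancestor, then $\Sigma_{uv}=0$.
- If $A$ is ancestral, then the principal submatrices satisfy $\Sigma_A=\Sigma(M_A)$.

**Lemma 1 (Dettling et al. 2023).** *If $G$ is simple and $\Sigma\succ0$, then $\Delta\mapsto\Delta\Sigma+\Sigma\Delta^\top$ is injective on $\mathbb R^G$. Hence $M$ depends analytically on $\Sigma\in\mathcal M_G$, and $\mathcal M_G$ is defined within the positive definite cone by polynomial equations. The model of a tournament is the whole cone.*

**Lemma 2 (cf. Améndola et al. 2025).** *If $\mathcal M_G\subseteq\mathcal M_{G'}$, then $\mathcal M_{G[X]}\subseteq\mathcal M_{G'[X]}$ for all $X\subseteq V$, and the skeleton of $G$ is contained in that of $G'$.*

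The following notion plays the role that faithfulness plays for Bayesian networks.

**Definition 1 (Faithful).** A stable $M\in\mathbb R^G$, with $\Sigma=\Sigma(M)$, is *faithful* if:

- **(F1)** Every edge has nonzero weight.
- **(F2)** The submatrix $\Sigma_{T,S}$ has rank $|T|$ whenever $|T|\le|S|$ and each vertex of $T$ shares an ancestor with each vertex of $S$.
- **(F3)** For ancestral $A$ and simple $G'$ on $A$, $\Sigma_A\in\mathcal M_{G'}$ implies $\mathcal M_{G[A]}\subseteq\mathcal M_{G'}$.

To establish (F2), we leave the stable region and let pairs of eigenvalues nearly cancel. Below, $E_{ab}$ is a matrix unit.

**Lemma 3.** *Let $\{a_k,b_k\}$, $k\le r$, be disjoint pairs of vertices, each pair having a common ancestor. Let $(\mu_v)_{v\in V}$ be distinct nonzero reals such that $\mu_u+\mu_v=0$ exactly for these pairs. Then every polynomial vanishing on $\mathcal M_G$ vanishes at*

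$$\Sigma^\circ=\mathrm{diag}(1/\mu_v)+\sum_k(E_{a_kb_k}+E_{b_ka_k}).$$

**Proposition 1.** *For every directed graph $G$, Lebesgue-almost every stable $M\in\mathbb R^G$ is faithful.*

**Problem description:** We are given $d\ge1$ and $\Sigma(M)$, where $M$ is faithful for an unknown graph $G$ of in-degree at most $d$. We must find a graph equivalent to $G$. Proofs are deferred to the Appendix.

## 3 Model equivalence with cycles

In this section and the next, $G$ and $G'$ are simple.

**Definition 2 (Free).** A clique $U$ with $A=\mathrm{An}(U)$ is a *free block* if:

1. every vertex of $A\setminus U$ is a parent of every vertex of $U$;
2. every vertex of $\mathrm{De}(A)\setminus A$ is a child of every vertex of $A$.

An edge is *free* if some free block contains both of its endpoints.

**Lemma 4.** *Reorienting edges inside a free block preserves the model.*

**Lemma 5.** *Suppose $G$ and $G'$ have the same skeleton and $\mathcal M_G\subseteq\mathcal M_{G'}$. If they orient an edge differently, then the strongly connected component of $G\cup G'$ containing that edge is a free block of $G$.*

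**Theorem 1.** *The following are equivalent.*

- *(a) $\mathcal M_G=\mathcal M_{G'}$.*
- *(b) $\mathcal M_G\subseteq\mathcal M_{G'}$ and the skeletons agree.*
- *(c) $G'$ is obtained by reversing a set of free edges of $G$.*

*In particular, a strongly connected simple graph that is not a tournament is equivalent to no other simple graph.*

For an edge $e$, add its reverse to $G$ and let $U_e$ be the strongly connected component containing $e$. By Lemmas 4 and 5, $e$ is free if and only if $U_e$ is a free block. Thus the free edges, which describe the whole equivalence class, can be computed from one representative in polynomial time.

**Example 1.** Take a tournament on $K=\{t_1,\dots,t_r,i,j\}$ with $t_1\to\dots\to t_r\to i\to j$ and $t_r\to j$, and with all its other edges pointing backwards. Add nonadjacent vertices $k,l$ that are children of all of $K$, except that $k\to t_1$. Let $G'$ reverse $e=ij$.

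The edge $e$ is not free, since $k\in U_e$ and $l$ is not a child of $k$. However, deleting any vertex makes $G$ and $G'$ equivalent. Deleting $i$ or $j$ makes them equal, deleting $k$ or $l$ leaves tournaments, and deleting $t_m$ makes $\{t_{m+1},\dots,t_r,i,j\}$ a free block.

## 4 Learning Lyapunov models recursively

The algorithm accesses $\Sigma$ through tests of $\Sigma_{uv}=0$ and through the following test.

**Definition 3 (Feasibility test).** A *pattern* on $Z\subseteq V$ assigns a set $P_z\subseteq V\setminus\{z\}$ to each $z\in Z$. It is *feasible* if there are vectors $m_z$, supported on $P_z\cup\{z\}$, with

$$m_y^\top\sigma_z+m_z^\top\sigma_y=-2\cdot\mathbf 1_{y=z}\qquad(y,z\in Z). \tag{2}$$

This is a linear system. The true pattern, $P_z=\mathrm{Pa}(z)$, is always feasible. A graph $G'$ on $B$, viewed as a pattern, is feasible exactly when $\Sigma_B\in\mathcal M_{G'}$.

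Write $u\preceq v$ if $\mathrm{supp}(\sigma_u)\subseteq\mathrm{supp}(\sigma_v)$, and let $D_v=\{u:u\preceq v\}$. A *layer* is a maximal set of vertices whose columns have the same support. A set is *closed* if it is a union of sets $D_v$.

By (F2), $\Sigma_{uv}\ne0$ exactly when $u$ and $v$ share an ancestor. Hence $u\to v$ implies $u\preceq v$, and closed sets are ancestral. We call a $\preceq$-maximal layer $Q$ of a closed set $B$ *removable*, because $B\setminus Q$ is again closed.

It suffices to learn the sets $D_v\cup D_w$. Suppose we have a graph equivalent to $G[D_v\cup D_w]$ for all $v,w$ in a closed set $B$. The procedure **Glue**$(B)$ takes the union of their skeletons. If an edge is not free in one of these graphs, it receives its orientation from that graph. The other edges are oriented arbitrarily.

**Lemma 6.** ***Glue**$(B)$ is equivalent to $G[B]$.*

For $B=D_v\cup D_w$, which has at most two removable layers, we generate a list of candidates in one of two ways.

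**A small removable layer:** Suppose a removable layer $Q$ has at most $2d$ vertices. **SmallLayer**$(B,Q)$ lists all graphs obtained from **Glue**$(B\setminus Q)$ by two steps:

1. Choose a set of at most $8d^3$ vertices and reorient the edges inside it arbitrarily.
2. Give each vertex of $Q$ at most $d$ parents in $B$.

**Lemma 7.** *Some graph listed by **SmallLayer** is equivalent to $G[B]$.*

**Large removable layers:** Otherwise, form $S$ by taking $2d+1$ vertices from each removable layer. **LargeLayers**$(B)$ enumerates all sets $Z$ with $S\subseteq Z\subseteq B$ and $|Z|\le30d^2$, and all patterns on $Z$ with $P_z\subseteq B$ and $|P_z|\le d$.

For each $u\in B\setminus Z$ separately, it finds a smallest $P_u\subseteq D_u\setminus\{u\}$, of size at most $d$, that makes the pattern on $Z\cup\{u\}$ feasible. If this succeeds for every $u$, it lists the graph with parent sets $(P_u)_{u\in B}$.

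**Lemma 8.** ***LargeLayers** lists $G[B]$.*

**Algorithm 1: Learning a simple Lyapunov model.**

```
Input: Σ, d
Compute the layers and the sets D_v
for each set B = D_v ∪ D_w, in order of increasing size:
    if B has a removable layer Q with |Q| ≤ 2d:
        L ← SmallLayer(B, Q)
    else:
        L ← LargeLayers(B)
    Among the simple feasible graphs in L, store one with the fewest edges
return Glue(V)
```

**Theorem 2.** *Suppose $G$ is simple with in-degree at most $d$, and $M$ is faithful. Then Algorithm 1 returns a graph equivalent to $G$, using $2^{O(d^4)}n^{O(d^3)}$ tests and arithmetic operations.*

If $G$ has no free edge, the output is $G$, and solving (1) on $\mathbb R^G$ gives $M$.

## 5 Learning models with two-cycles

With two-cycles, Lemma 1 fails, and $M$ may be unidentifiable even when $G$ is known. This does not happen generically in large, sparse, strongly connected graphs.

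**Theorem 3.** *Let $G$ be any directed graph with in-degree and out-degree at most $d$ on $n\ge400d^2$ vertices, every two of which share an ancestor. For almost every stable $M\in\mathbb R^G$, the matrix $M$ is the only solution of (1), for $\Sigma=\Sigma(M)$, with at most $d$ nonzero off-diagonal entries in each row and column. It can be computed from $\Sigma$ in $n^{O(d^3)}$ operations.*

## 6 Discussion

**Consistency:** Every test is determined by ranks of matrices whose entries are affine in $\Sigma$. The empirical covariance of $m$ independent samples has error $O_P(m^{-1/2})$. Counting the singular values above $m^{-1/4}$ therefore gives the correct rank with probability tending to one. There are finitely many possible tests, so the sample versions of both algorithms are consistent.

**Limitations:** This consistency is pointwise, and we do not prove a polynomial sample bound. Covariances along long paths can be exponentially small, and the algorithm tests them. We also assume a known diagonal volatility, and the exponents in $d$ are too large for practical use.

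## 7 Conclusion

For simple graphs and generic parameters, the stationary covariance determines the skeleton and the orientation of every edge that is not free. A bound on the in-degree suffices to extract this information in polynomial time. Polynomial sample complexity, unknown volatility, and general graphs with two-cycles remain open.

## Appendix: Technical proofs

### A.1 Proofs of Section 2

**Proof of Lemma 1.** If $\Delta\Sigma$ is skew-symmetric, so is $J=\Sigma^{-1/2}\Delta\Sigma^{1/2}$. Thus $\mathrm{tr}\,\Delta^2=-\|J\|_F^2$. Since $G$ is simple, $\mathrm{tr}\,\Delta^2=\sum_v\Delta_{vv}^2\ge0$, so $\Delta=0$.

As a linear system in $M$, equation (1) therefore has full column rank. Its solution is given by a left inverse, which is rational in $\Sigma$. Solvability is a rank condition on the augmented matrix. For a tournament the system is square. ∎

**Proof of Lemma 2.** If $\Sigma_X\in\mathcal M_{G[X]}$, then $\Sigma_X\oplus I\in\mathcal M_G\subseteq\mathcal M_{G'}$. The $X\times X$ block of (1) shows that $\Sigma_X\in\mathcal M_{G'[X]}$. Taking $|X|=2$ gives the claim about skeletons. ∎

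**Proof of Lemma 3.** The solution $\Sigma(M)$ of (1) is a rational function of $M$, defined whenever no two eigenvalues (possibly equal) sum to zero. Stable matrices form a nonempty open subset of $\mathbb R^G$. So a polynomial vanishing on $\mathcal M_G$ vanishes at all these $\Sigma(M)$, and it suffices to obtain $\Sigma^\circ$ as their limit.

Write $M=-\mathrm{diag}(\lambda)+F$ with $F$ off-diagonal. Near $(\lambda,F)=(\mu,0)$, the eigenvalues $-\eta_u$ are simple and analytic, and $\eta=\lambda$ when $F=0$. Hence $(\eta,F)$ are local coordinates. Let $L$ have as rows the left eigenvectors $w_u$, normalized by $w_u(u)=1$. Then $L=I$ when $F=0$, and (1) gives

$$(L\Sigma L^\top)_{uv}=\frac{g_{uv}}{\eta_u+\eta_v},\qquad g_{uv}=2w_u^\top w_v .$$

Set $\eta_{a_k}=\mu_{a_k}+\varepsilon_k$, and $\eta_v=\mu_v$ for the other vertices. At $F=0$, each $g_{a_kb_k}$ vanishes for all $\varepsilon$. By the implicit function theorem, the system $\varepsilon_k=g_{a_kb_k}(\varepsilon,F)$, $k\le r$, has an analytic solution $\varepsilon(F)$ with $\varepsilon(0)=0$.

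No $\varepsilon_k$ is identically zero. To see this, choose directed paths from a common ancestor $x$ to $a_k$ and to $b_k$ that share only $x$. Let $F$ be small and nonzero exactly on their edges. The eigenvector equation is

$$w_u(y)=\frac{\sum_z w_u(z)F_{zy}}{\lambda_y-\eta_u}\qquad(y\ne u).$$

It shows that the supports of $w_{a_k}$ and $w_{b_k}$ are exactly the two paths. Hence $g_{a_kb_k}=2w_{a_k}(x)w_{b_k}(x)\ne0$.

By analyticity, we can let $F\to0$ with all $\varepsilon_k\neq0$. Along this sequence $(L\Sigma L^\top)_{a_kb_k}=1$, the other off-diagonal entries tend to $0$, the diagonal tends to $(1/\mu_v)$, and $L\to I$. Thus $\Sigma\to\Sigma^\circ$. ∎

**Proof of Proposition 1.** A rational function that is not identically zero vanishes on a null set, and only finitely many conditions are involved. This gives (F1). It also gives (F3), because $\mathcal M_{G'}$ is defined by polynomial equations and $\Sigma_A$ ranges over all of $\mathcal M_{G[A]}$.

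For (F2), pair the vertices of $T\setminus S$ with distinct vertices of $S\setminus T$ and apply Lemma 3. Each row of $\Sigma^\circ_{T,S}$ has exactly one nonzero entry, and these lie in distinct columns. So some maximal minor of $\Sigma_{T,S}$ is not identically zero on $\mathcal M_G$. ∎

### A.2 Proofs of Section 3

**Proof of Lemma 4.** Let $G'$ differ from $G$ only inside a free block $U$, let $A=\mathrm{An}(U)$, and let $\Sigma=\Sigma(M)\in\mathcal M_G$.

We first find $M'_A\in\mathbb R^{G'[A]}$ solving (1) for $\Sigma_A$, keeping the rows of $M_A$ outside $U$. By condition 1, the rows in $U$ contain $|U||A\setminus U|+\binom{|U|+1}2$ unknowns. This equals the number of equations involving those rows. The homogeneous system has only the zero solution by Lemma 1, so $M'_A$ exists.

The matrix $K=\Sigma_A^{-1}(M'_A-M_A)$ is skew-symmetric. Pad it with zeros and put $M'=M+\Sigma K$. Then $M'$ solves (1), and its $A\times A$ block is $M'_A$. Every other changed entry has its column in $A$ and its row in $\mathrm{De}(A)\setminus A$, since the remaining vertices are uncorrelated with $A$. By condition 2, $M'\in\mathbb R^{G'}$.

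Thus $\mathcal M_G\subseteq\mathcal M_{G'}$. The block $U$ is also free in $G'$, so equality holds. ∎

The proof of Lemma 5 needs two auxiliary lemmas, for which we assume its hypotheses. Let $H=G\cup G'$, and call an edge *reversed* if $G$ and $G'$ orient it differently.

For $X\subseteq V$ and $\Sigma\in\mathcal M_{G[X]}$, Lemmas 1 and 2 give unique drift matrices $M$ on $G[X]$ and $M'$ on $G'[X]$. Put $\Delta=\Delta_X(\Sigma)=M'-M$. By uniqueness, if $\Sigma$ is block diagonal, then $\Delta$ is the direct sum of the corresponding differences for the blocks.

Since $\Delta\Sigma+\Sigma\Delta^\top=0$, the map $\Delta$ is skew-adjoint for $\langle x,y\rangle=x^\top\Sigma^{-1}y$. This has two consequences:

- Every $\Delta$-invariant line lies in $\ker\Delta$.
- If $X=\{i,j\}$ is a reversed edge and $\Sigma_{ij}\ne0$, then $\Delta$ is a nonzero multiple of a rotation by a right angle.

For $l\notin X$, with parents and children taken in $G$, define

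$$\mathcal P_l=\Sigma\,\mathbb R^{\mathrm{Pa}(l)\cap X},\qquad \mathcal C_l=\mathbb R^{\mathrm{Ch}(l)\cap X},\qquad W_l=\mathcal P_l\oplus\mathcal C_l .$$

The sum is orthogonal, so $\dim W_l$ is the number of neighbors of $l$ in $X$.

**Lemma 9.** *(a) $\Delta M^tW_l\subseteq W_l$ for all integers $t\ge0$.*

*(b) The endpoints of a reversed edge have the same closed neighborhood.*

*(c) If distinct $k,l\notin X$ are nonadjacent and both are adjacent to all of $X$, then $\Delta\mathcal P_k\subseteq\mathcal P_l$ and $\Delta\mathcal C_k\subseteq\mathcal C_l$.*

*Proof.* (a) Extend $M$ to $X\cup\{l\}$ with diagonal entry $-\lambda<0$, row $\varepsilon a^\top$ and column $\varepsilon c$. Here $a$ is supported on the parents of $l$ and $c$ on its children. The extension is stable for small $\varepsilon$, and its covariance has $\Sigma_{X,l}=\varepsilon y+O(\varepsilon^2)$. To first order, the $(X,l)$ block of (1) reads

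$$(\lambda I-M)y=\Sigma a+c/\lambda .$$

So $y$ ranges over $(\lambda I-M)^{-1}W_l$.

The drift of the same covariance on $G'$ is analytic in $\varepsilon$ and equals $M'\oplus(-\lambda)$ at $\varepsilon=0$. The same expansion gives $(\lambda I-M')y\in W'_l$, where $W'_l$ is defined from $G'$. Hence

$$w-\Delta(\lambda I-M)^{-1}w\in W'_l\qquad(w\in W_l,\ \lambda>0).$$

Letting $\lambda\to\infty$ and comparing dimensions gives $W_l=W'_l$. Expanding in powers of $1/\lambda$ proves (a).

(b) Let $X=\{i,j\}$ be reversed, with $\Sigma_{ij}\ne0$. A vertex $l\notin X$ adjacent to exactly one endpoint would give an invariant line $W_l$ of a right-angle rotation.

(c) By (b), no edge between $\{k,l\}$ and $X$ is reversed. Attach both $k$ and $l$ as in (a), with $\lambda=1$. Since $W_k=W_l=\mathbb R^X$, the resulting vectors $y_k,y_l$ are arbitrary.

Let $\widetilde\Delta$ be the difference of the extended drifts. It equals $\Delta\oplus0$ at $\varepsilon=0$. To first order, write its row $k$ on $X$ as $\varepsilon\alpha_k^\top$ and its column $k$ on $X$ as $\varepsilon\gamma_k$. Then $\Sigma\alpha_k\in\mathcal P_k$ and $\gamma_k\in\mathcal C_k$. The $(X,k)$ block of the homogeneous equation gives $\Delta y_k+\gamma_k+\Sigma\alpha_k=0$. Thus

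$$\Sigma\alpha_k=-\Pi_k\Delta y_k,$$

where $\Pi_k$ is the orthogonal projection onto $\mathcal P_k$. The same holds for $l$.

Now consider entry $(k,l)$. We have $\widetilde\Delta_{kl}=\widetilde\Delta_{lk}=0$ and $\widetilde\Delta_{kk},\widetilde\Delta_{ll}=O(\varepsilon)$, while (1) gives $\Sigma_{kl}=O(\varepsilon^2)$. The terms of order $\varepsilon^2$ therefore yield $\alpha_k^\top y_l+\alpha_l^\top y_k=0$, that is,

$$\langle\Pi_k\Delta y_k,y_l\rangle+\langle\Pi_l\Delta y_l,y_k\rangle=0 .$$

By skew-adjointness, $\Pi_l\Delta=\Delta\Pi_k$. The claim follows because $\Pi_k$ has range $\mathcal P_k$ and kernel $\mathcal C_k$, and likewise for $l$. ∎

**Lemma 10.** *Let $X$ be a clique containing a reversed edge $ij$. If $H[X]$ has a directed path from $\{i,j\}$ to $z$, then row $z$ of $\Delta_X$ is not identically zero. If it has a directed path from $z$ to $\{i,j\}$, then column $z$ is not identically zero.*

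*Proof.* Every positive definite matrix is allowed on a clique. Using block diagonal matrices, it suffices to prove nonvanishing on some subset of $X$. The claim holds for the endpoints of any reversed edge.

For rows, we induct along a shortest path. Let $u\to z$ be its last edge, and let $X_0$ consist of $i$, $j$ and the vertices before $z$. Fix $\Sigma_0$ at which row $u$ of $\Delta_{X_0}$ is nonzero. We may assume that $uz$ is not reversed, so $\Delta_{uz}=0$.

Suppose row $z$ vanishes identically on $X_0\cup\{z\}$. Entry $(u,z)$ of $\Delta\Sigma+\Sigma\Delta^\top=0$ then gives $\Delta_{u,X_0}\Sigma_{X_0,z}=0$. Extend $\Sigma_0$ by $\Sigma_{X_0,z}=\varepsilon y$ and $\Sigma_{zz}=1$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ shows that row $u$ of $\Delta_{X_0}(\Sigma_0)$ annihilates every $y$, a contradiction.

For columns, apply the same argument to $\Delta^\top\Sigma^{-1}+\Sigma^{-1}\Delta=0$, with $\Delta^\top$ and $\Sigma^{-1}$ in place of $\Delta$ and $\Sigma$. ∎

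**Proof of Lemma 5.** Let $ij$ be reversed, let $N$ be the common closed neighborhood of $i$ and $j$, and let $U$ be their strongly connected component in $H$.

*Claim 1: If $k\in N$ is adjacent to $l\notin N$, then $l\to k$, and $k$ is a child of both $i$ and $j$.*

Take the clique $X=\{i,j,k\}$. For a dense set of $\Sigma$ we have $\Delta\ne0$, so $\ker\Delta$ is a line. The space $W_l$ is also a line, spanned by some $w$. Lemma 9(a) gives $\Delta w=0$ and $\Delta Mw\in W_l$. Since $\langle\Delta Mw,w\rangle=-\langle Mw,\Delta w\rangle=0$, we get $\Delta Mw=0$. Hence $w$ is an eigenvector of $M$. By continuity, this holds for every $\Sigma\succ0$.

Suppose $k\to l$, so that $w=\Sigma e_k$. As $(M\Sigma)_{kk}=-1$, the eigenvalue is $-1/\Sigma_{kk}$. Choose $\Sigma$ with $\Sigma_{ii}\ne\Sigma_{kk}$ and with $\Sigma_{ik}=\Sigma_{ki}$ as its only nonzero off-diagonal entries.

- If $i\to k$, then $(M\Sigma)_{ik}=-\Sigma_{ik}/\Sigma_{ii}$.
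- If $k\to i$, then $(M\Sigma)_{ik}=-(M\Sigma)_{ki}=\Sigma_{ik}/\Sigma_{kk}$.

Both contradict the eigenvalue. Therefore $l\to k$ and $w=e_k$. Since $e_k$ is always an eigenvector, $k$ has no child in $\{i,j\}$.

*Claim 2: Two nonadjacent vertices $k,l\in N$ are either both children of $i$ and $j$, or both parents of $i$ and $j$.*

Take $X=\{i,j\}$ with $\Sigma_{ij}\ne0$. By Lemma 9(c), applied in both directions, $\Delta$ maps $\mathcal P_k$ onto $\mathcal P_l$. If these were lines, spanned by $\Sigma e_a$ and $\Sigma e_b$, they would be orthogonal. But $\langle\Sigma e_a,\Sigma e_b\rangle=\Sigma_{ab}\ne0$. So both have dimension $2$ or both have dimension $0$, which proves the claim.

Let $T$ be the set of vertices whose closed neighborhood is $N$. Every $k\in N\setminus T$ has a *witness*: a neighbor outside $N$, or a non-neighbor inside $N$. By the two claims, $N\setminus T$ splits into a set $P$ of common parents of $i,j$ and a set $C$ of common children, with these properties:

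- A nonadjacent pair in $N$ lies within $P$ or within $C$.
- Every edge between $N$ and its complement points into $C$.

By Lemma 9(b), neither these boundary edges nor the edges between $T$ and $P\cup C$ are reversed. In particular, no directed path of $H$ leaves $N$.

*Claim 3: $H$ has no directed path from $C$ to $\{i,j\}$.*

Otherwise take a shortest one, starting at $k\in C$, with interior vertices $t_1,\dots,t_r$. Then $r\ge1$, the interior lies in $T\cup P$, and only $t_r$ can lie in $P$. So $X=\{t_1,\dots,t_r,i,j\}$ is a clique, and every vertex of $C$ is adjacent to all of it. By minimality, no vertex of $C$ has a child in $X$ other than $t_1$. Let $l$ be a witness of $k$.

If $l\in N$, then $l\in C$, and $\mathcal C_l\subseteq\mathcal C_k=\mathbb Re_{t_1}$. By Lemma 9(c), this line is invariant, so column $t_1$ of $\Delta_X$ vanishes identically.

If $l\notin N$, use the clique $X\cup\{k\}$, on which $W_l=\mathbb Re_k$. By Lemma 9(a), column $k$ vanishes identically. Both conclusions contradict Lemma 10.

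*Claim 4: $H$ has no directed path from $\{i,j\}$ to $P$.*

Otherwise take a shortest one, with interior vertices $t_1,\dots,t_r$ and endpoint $k\in P$. Then $r\ge1$. All its vertices are ancestors of $i$ in $H$, so by Claim 3 and minimality the interior lies in $T$. Put $X=\{i,j,t_1,\dots,t_r\}$.

A witness $l$ of $k$ lies in $P$. By minimality, $\mathcal P_l\subseteq\mathcal P_k=\mathbb R\,\Sigma e_{t_r}$. Lemma 9(c) gives $\Delta\Sigma e_{t_r}=0$. Since $\Delta\Sigma$ is skew-symmetric, row $t_r$ of $\Delta_X$ vanishes identically, contradicting Lemma 10.

We now conclude. By Claims 3 and 4, $U\subseteq T$, so $U$ is a clique. Let $A$ be the set of ancestors of $U$ in $H$. Paths enter $N$ only through $C$, so $P\subseteq A\subseteq T\cup P$. All descendants of $A$ lie in $N$.

Each $a\in A\setminus U$ is adjacent to each $u\in U$. The graph $H$ cannot contain $u\to a$, since then $a\in U$. Thus $a\to u$ in $G$. This proves condition 1 and shows that $A=\mathrm{An}(U)$ in $G$.

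Finally, let $a\in A$ and $v\in\mathrm{De}(A)\setminus A$. Since $a\notin C$ and $v\notin P$, they are adjacent. Since $A$ is ancestral, $a\to v$. This proves condition 2. ∎

**Proof of Theorem 1.** Lemma 2 gives (a)⇒(b), and Lemma 5 gives (b)⇒(c).

For (c)⇒(a), reverse the edges one at a time. Suppose the current graph $G_1$ is equivalent to $G$, and $e$ is the next edge. By Lemma 4, reversing only $e$ in $G$ gives a graph equivalent to $G_1$, and this graph differs from $G_1$ on $e$. By Lemma 5, $e$ is free in $G_1$. So Lemma 4 allows us to reverse it there too.

If $G$ is strongly connected and $U$ is a free block, then $\mathrm{An}(U)=V$. By condition 1, no edge leaves $U$. Hence $U=V$ and $G$ is a tournament. ∎

### A.3 Proofs of Section 4

**Proof of Lemma 6.** An edge $e=(u\to v)$ lies inside $D_v$, so the glued skeleton is correct. An edge that is not free in one of the given graphs has its true orientation there, by Theorem 1. Equivalent graphs have the same free edges, again by Theorem 1. It remains to show that an edge free in every $G[D_v\cup D_w]$ is free in $G[B]$.

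The sets $U_e$ and $A=\mathrm{An}(U_e)$ are the same in every ancestral set containing $e$. So $U_e$ is a clique satisfying condition 1 in $G[B]$. If some $w\in B$ violated condition 2, it would also do so in $G[D_v\cup D_w]$, which contains all ancestors of $w$. Hence $e$ is free in $G[B]$, and Theorem 1 applies. ∎

**Proof of Lemma 7.** By Lemma 6 and Theorem 1, **Glue**$(B\setminus Q)$ differs from $G[B\setminus Q]$ only on free edges of the latter. Call such an edge *critical* if it is not free in $G[B]$. If we correct the critical edges and give $Q$ its true parents, the result is equivalent to $G[B]$. So it suffices to show that the critical edges have at most $8d^3$ endpoints.

Let a critical edge lie in a free block $U$ of $G[B\setminus Q]$, with $A=\mathrm{An}(U)$. Then $A$ has a descendant in $Q$, since otherwise $U$ would remain free. Hence some parent $p\notin Q$ of a vertex of $Q$ belongs to $\mathrm{De}(A)$, computed in $G[B\setminus Q]$. There are at most $2d^2$ such vertices $p$. Fix one.

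Blocks with $p\notin A$ lie inside $\mathrm{Pa}(p)$ by condition 2. Together they cover at most $d$ vertices.

Now let $U,U'$ be two blocks whose ancestor sets $A,A'$ both contain $p$. Every vertex of $U'$ is equal or adjacent to $p$, and so lies in $\mathrm{De}(A)$. Every vertex of $U$ is adjacent to all other vertices of $\mathrm{De}(A)$. Thus the union of all these blocks is a clique. A clique has at most $2d+1$ vertices, because the in-degree is at most $d$.

The total is at most $2d^2(3d+1)\le8d^3$. ∎

**Proof of Lemma 8.** Each $u\in B$ lies below a removable layer $Q$. Every vertex of $D_u$ is then correlated with all $2d+1$ vertices of $S\cap Q$. By (F2):

$(\ast)$ If $\delta$ is supported on at most $2d+1$ vertices of $D_u$ and $\delta^\top\sigma_s=0$ for all $s\in S$, then $\delta=0$.

For $S\subseteq Z\subseteq B$, consider the homogeneous version of (2) for the true pattern on $Z$. Let $\mathcal L(Z)$ be the space of restrictions $(\delta_s)_{s\in S}$ of its solutions. These spaces shrink as $Z$ grows, and $\dim\mathcal L(S)\le|S|(d+1)$.

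Suppose a nonzero $\theta$ belongs to $\mathcal L(Z\cup\{u,u'\})$ for all $u,u'\in B$. By $(\ast)$, $\theta$ determines the row $\delta_u$ of any solution extending it. These rows therefore form a single nonzero matrix $\Delta\in\mathbb R^{G[B]}$ with $\Delta\Sigma_B+\Sigma_B\Delta^\top=0$. This contradicts Lemma 1.

So whenever $\mathcal L(Z)\ne0$, adding at most two vertices lowers its dimension. Hence there is a set $Z$ with $\mathcal L(Z)=0$ and

$$|Z|\le|S|(2d+3)\le(4d+2)(2d+3)\le30d^2 .$$

Consider the iteration that selects this $Z$ with its true pattern. Every solution of (2) has the true rows on $S$. If $P_u$ gives a feasible extension, then $m_u$ and the true row $u$ have the same inner products with $\sigma_s$ for all $s\in S$. Their difference is supported on $P_u\cup\mathrm{Pa}(u)\cup\{u\}$, so they coincide by $(\ast)$. By (F1), $P_u\supseteq\mathrm{Pa}(u)$. Since $\mathrm{Pa}(u)$ is itself feasible, the procedure selects it. ∎

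**Proof of Theorem 2.** We show by induction that the graph stored for $B$ is equivalent to $G[B]$. All sets needed by **Glue**$(B\setminus Q)$ are smaller than $B$. By Lemma 7 or 8, the list contains a simple feasible graph with the true skeleton.

By (F3) and Lemma 2, every simple feasible graph $G'$ satisfies $\mathcal M_{G[B]}\subseteq\mathcal M_{G'}$ and contains the true skeleton. One with the fewest edges therefore has exactly that skeleton, and is equivalent to $G[B]$ by Theorem 1. Lemma 6 gives the correctness of the output.

There are at most $n^2$ sets $B$. A set of $8d^3$ vertices spans at most $8d^4$ edges, so **SmallLayer** lists $2^{O(d^4)}n^{O(d^3)}$ graphs. **LargeLayers** enumerates $n^{O(d^3)}$ patterns and performs $n^{O(d)}$ tests for each. Every test is a linear system of polynomial size. ∎

### A.4 Proofs of Section 5

**Proof of Theorem 3.** Let $G'$ be any graph with in-degree and out-degree at most $d$, and put $H=G\cup G'$. We show that $\Delta\mapsto\Delta\Sigma+\Sigma\Delta^\top$ is injective on $\mathbb R^H$ for almost every $M$. There are finitely many $G'$, so uniqueness follows. By Lemma 3, applied to the maximal minors of this map, it suffices to prove injectivity at one matrix $\Sigma^\circ$.

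*Choosing the pairs.* Let $\Gamma$ be the skeleton of $H$. If $n$ is odd, pick a vertex $c$, join its neighbors pairwise, and delete $c$. Now $\Gamma$ has an even number of vertices and maximum degree at most $8d$.

Call a family of disjoint pairs *good* if no pair is an edge of $\Gamma$ and no two pairs are joined by two disjoint edges. Take a largest good family, and suppose it misses two vertices $x,y$.

Call $w$ *forbidden* for $x$ if $w$ is adjacent to $x$ or to the partner of a neighbor of $x$. At most $f=72d^2$ vertices are forbidden for $x$, and likewise for $y$. By maximality, every unpaired vertex other than $x$ is forbidden for $x$. So there are at least $(n-f-2)/2>2f$ pairs, and some pair $\{w,w'\}$ contains no vertex forbidden for $x$ or $y$.

Replace this pair by $\{x,w\}$ and $\{y,w'\}$. Neither new pair conflicts with an old one, and the only possible edge between the new pairs is $xy$. The family is good and larger, a contradiction. Thus the pairs cover $\Gamma$.

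*Injectivity.* The matrix $\Sigma^\circ$ for these pairs is block diagonal. Its blocks are invertible and are indexed by the pairs and possibly by $\{c\}$. Let $\Delta\in\mathbb R^H$ lie in the kernel. Each diagonal block of $\Delta$ is a diagonal matrix, so equation $(v,v)$ gives $\Delta_{vv}=0$.

For distinct blocks $\alpha,\beta$, all edges of $H$ between them meet a single vertex $a$ that belongs to a pair, say $a\in\alpha$. Hence $\Delta_{\alpha\beta}=e_ap^\top$ and $\Delta_{\beta\alpha}=qe_a^\top$ for some vectors $p,q$. The $(\alpha,\beta)$ block of the equation is

$$e_a\,(p^\top\Sigma^\circ_\beta)+(\Sigma^\circ_\alpha e_a)\,q^\top=0 .$$

The vectors $e_a$ and $\Sigma^\circ_\alpha e_a$ are linearly independent, so $p=q=0$. Thus $\Delta=0$.

*Algorithm.* By Proposition 1, we may assume (F1) and (F2), so $V$ is a single layer. The proof of Lemma 8 used simplicity only for injectivity on $\mathbb R^G$, which we have just established. Hence **LargeLayers**$(V)$ lists $G$. By uniqueness, every feasible graph with in-degree and out-degree at most $d$ contains $G$. Among the listed graphs of this kind, the one with the fewest edges is therefore $G$, and solving (1) on it gives $M$. ∎
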